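\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Graded Randomized Dictionaries for Greedy Neural Network Optimization:\\ Saturation and Dimension-Independent Orders for Smooth Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orthogonal greedy algorithm (OGA) with large random dictionaries trains shallow $\mathrm{ReLU}^k$ networks of width $n$ to an $H^m$ error of order $n^{-1/2-\beta/d}$, where $\beta=k-m+\frac12$. This is optimal in the worst case over the variation space, but smooth solutions have much better approximants. We study whether training can find them, on bounded Lipschitz domains with $d\ge2$ and $k\ge m$.
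First, we prove that sampling from a bounded density saturates. With $N$ candidates per step and any selection rule, the error is with high probability at least $n^{-1/2}(nN)^{-\beta/d-\delta}$, for each $\delta>0$ and each target that is not a polynomial of degree at most $k$. This exponent is sharp.
Second, we construct a graded random dictionary on which the same algorithm, with $N=n$, has error $O(n^{-(k+1-m)})$ with high probability, for every strongly convex, $L$-smooth energy with a $C^\infty$ minimizer. Unless the minimizer is such a polynomial, this is within a solution-dependent constant factor of the best network of width $n$.
With $N=n^\vartheta$ for any $\vartheta>1+\frac1{2\beta}$, the algorithm attains the order $\min\{(r-m)/d,\,k+1-m\}$ on $H^r$ without knowing $r$, apart from one borderline value. The constants depend on $d$, and integrals are assumed to be exact.
\end{abstract}

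\end{frontmatter}

\section{Introduction}
\label{sec:intro}
The deep Ritz method~\cite{EY} and the finite neuron method~\cite{Xu} solve a partial differential equation (PDE) on $\Omega\subset\R^d$ through an optimization problem
\begin{equation}\label{problem}
\min_{v\in\Sigma_n}E(v),
\end{equation}
where $E$ is an energy on $H^m(\Omega)$ and $\Sigma_n$ is a class of networks. Here $\Sigma_n$ consists of shallow $\mathrm{ReLU}^k$ networks with $n$ neurons. Problem~\eqref{problem} is not convex, and the orthogonal greedy algorithm (OGA) is one of the few methods for it with a proven convergence order~\cite{LS,SHJHX,SXoga}. If the solution belongs to the variation space of the neurons, the error is
\begin{equation}\label{oldrate}
O\big(n^{-\frac12-\frac\beta d}\big),\qquad \beta=k-m+\tfrac12 .
\end{equation}
J.~Xu and X.~Xu~\cite{XX} made the method practical by choosing each neuron from $N$ fresh random candidates. They established~\eqref{oldrate} for strongly convex, $L$-smooth energies. Their sufficient dictionary size, worked out for $m=0$, is of order $n^{(d+2k+1)/2}\log n$.

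The rate~\eqref{oldrate} is optimal for the worst function in the variation space~\cite{SXsharp}, and its exponent tends to $\frac12$ as $d$ grows. A given solution may be far from the worst case. All test solutions in~\cite{XX} are analytic, and the measured orders often exceed~\eqref{oldrate}. For smooth functions, Siegel and Xu~\cite{SXhigh} showed that networks with error $O(n^{-(k+1-m)}\log n)$ exist in every dimension. In the ten-dimensional Neumann problem of~\cite{XX}, the two exponents are $0.85$ and $4$. This raises two questions. Does the randomized algorithm eventually benefit from the additional smoothness? If it does not, can it be made to?

In this paper, we answer both questions for $d\ge2$ and $k\ge m$. The first answer is negative for any fixed dictionary size. Draw $M$ neurons independently from a bounded density, and let $u\in H^m(\Omega)$ be any function other than a polynomial of degree at most $k$. For each $\delta>0$, with high probability, every network $v$ formed from $n$ of these neurons satisfies
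\[
\|u-v\|_{H^m}\ge n^{-\frac12}M^{-\frac\beta d-\delta}.
\]
The same holds for the hyperspherical sampling of~\cite{XX} if $\partial_{x_d}^{k+1}u\ne0$. Since $M=nN$, the asymptotic order at fixed $N$ cannot exceed~\eqref{oldrate}, and the order $k+1-m$ requires $N\ge n^{d-1-o(1)}$.

The second answer is positive, and only the dictionary has to change. We draw the inner weights from a hierarchy of grids on the sphere, keep the biases continuous, and scale up the neurons whose directions lie on coarse grids. If $E$ is strongly convex and $L$-smooth and its minimizer $u$ is smooth, then with $N=n$ and with high probability,
\[
\|u-u_n\|_{H^m}=O\big(n^{-(k+1-m)}\big).
\]
Neither the exponent of the error nor that of the dictionary size depends on $d$. Unless $u$ is a polynomial of degree at most $k$, the output is as accurate as a global minimizer of~\eqref{problem}, up to a factor independent of $n$. With a larger polynomial $N$, the algorithm adapts to finite smoothness on the Sobolev, spectral Barron and higher-order variation scales. To our knowledge, orders beyond~\eqref{oldrate} had not been proven for greedy training on these classes. The constants depend on $d$, so the results concern convergence orders and do not give tractability in the dimension.

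The closest earlier results are the following. On $H^r$, the order $(r-m)/d$ was known for $r\le k+\frac{d+1}2$, also with fixed or random inner parameters~\cite{HT,LMX,MSX,Pet}. We reach all $r<m+d(k+1-m)$. On spectral Barron spaces of order $s>k+1$, our rate replaces $d+1$ by $d$ in the existence theorem of~\cite{SXhigh} and removes its logarithm at high smoothness. Saturation and inverse theorems for networks with prescribed parameters on the sphere are given in~\cite{LMSX,MX}. On bounded domains, Y.~Liu, Mao and Xu~\cite{LMXgeo} prove lower bounds for sufficiently smooth targets in terms of the separation of the parameters. Our lower bound assumes neither separation nor smoothness.

Several ingredients are classical. Writing polynomials as sums of ridge polynomials and approximating the profiles is a standard method~\cite{Pet,Pin}. We use the norming-set argument of~\cite{JSW}, and we balance directions against biases in the manner of sparse grids~\cite{BG}. The test functions in the lower bound are localized ridgelets~\cite{Can}.

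Section~\ref{sec:models} sets up the problem and the smoothness classes. Section~\ref{sec:greedy} gives a convergence theorem for general random dictionaries. Section~\ref{sec:discrete} introduces diffuse and graded dictionaries, and Section~\ref{sec:analysis} proves the main results about them. Section~\ref{sec:conclusion} concludes.

\section{Neural network optimization}
\label{sec:models}
In this section, we fix the setting, record the largest possible convergence order, and introduce a scale of smoothness classes.

\subsection{Model problem}
Let $d\ge2$ and let $0\le m\le k$ be integers. Throughout,
\[
q=k+1-m,\qquad \beta=q-\tfrac12 .
\]
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. After a dilation, we assume that it lies in the unit ball. The space $V=H^m(\Omega)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The energy $E\colon V\to\R$ is differentiable, $\mu$-strongly convex and $L$-smooth, with minimizer $u$. In particular,
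\begin{equation}\label{energy}
\tfrac\mu2\|v-u\|^2\le E(v)-E(u)\le\tfrac L2\|v-u\|^2,\qquad \|\nabla E(v)\|^2\le2L\,(E(v)-E(u)).
\end{equation}
Examples are $L^2$ fitting and symmetric coercive Neumann problems. As in the analysis of~\cite{XX}, inner products and minimizations over subspaces are taken to be exact. The constants in $\lesssim$ and $\asymp$ may depend on $d,k,m,\Omega$ and the smoothness index, but not on $n$, $N$ or $M$.

\subsection{Shallow neural networks}
Let $\sigma_k(t)=\max(t,0)^k$, with $\sigma_0$ the Heaviside function. For $\theta=(\omega,b)\in S^{d-1}\times\R$, put
\[
t_\theta(x)=\omega\cdot x+b,\qquad g_\theta=\sigma_k(t_\theta).
\]
Let $Z=S^{d-1}\times[-2,2]$ and $\mathbb P_k^d=\{\pm g_\theta:\theta\in Z\}$. We write $\Sigma_n(\Lambda)$ for the linear combinations of at most $n$ neurons with parameters in $\Lambda$, with unrestricted coefficients, and $\Sigma_n=\Sigma_n(S^{d-1}\times\R)$. For a bounded symmetric set $\mathbb D\subset V$, the variation space $\mathcal K_1(\mathbb D)$ has the closed convex hull of $\mathbb D$ as its unit ball.

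No network can converge faster than $n^{-q}$ on a smooth nonpolynomial function. This is known (cf.~\cite{SXhigh}), and we include the short proof.

\begin{proposition}\label{prop:limit}
If $u\in V\cap C^{k+1}(\Omega)$ is not a polynomial of degree at most $k$, then $\dist(u,\Sigma_n)\ge c(u)\,n^{-q}$ with $c(u)>0$.
\end{proposition}
\begin{proof}
There is a unit vector $e$ such that $|\partial_e^{k+1}u|\ge c>0$ on a small cylinder with axis $e$. Let $v\in\Sigma_n$. On each segment parallel to $e$, the function $\partial_e^mv$ consists of at most $n+1$ polynomial pieces of degree less than $q$. On a piece of length $h$, the $q$th differences of $\partial_e^m(u-v)$ with step $h/(2q)$ have modulus at least $c(h/2q)^q$. The squared $L^2$ error on that piece is therefore at least $c'h^{2q+1}$. Sum over the pieces using Jensen's inequality, and integrate over the segments.
\end{proof}

\subsection{Smoothness classes}
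For $s>m+\frac12$, define
\[
\mathcal R^s=\mathcal K_1\big(\{\psi(\omega\cdot x):\omega\in S^{d-1},\ \|\psi\|_{B^s_{1,\infty}(\R)}\le1\}\big),
\qquad \rho=\frac{s-m-\frac12}{d}.
\]
Here $\|\psi\|_{B^s_{1,\infty}}=\|\psi\|_{L^1}+\sup_{h>0}h^{-s}\|\Delta_h^{\lfloor s\rfloor+1}\psi\|_{L^1}$ is the usual Besov norm. The indices $s$ and $\rho$ are always related in this way. We will use repeatedly that $\|\psi(\omega\cdot x)\|\lesssim\|\psi\|_{H^m(-1,1)}$. Let $\mathcal B^s$ be the spectral Barron space, consisting of the restrictions to $\Omega$ of functions with $\int(1+|\xi|)^s|\hat v(\xi)|\,d\xi<\infty$.

\begin{proposition}\label{prop:embed}
The embeddings $\mathcal K_1(\mathbb P_K^d)\subset\mathcal R^{K+1}$ for $K\ge m$, $\ \mathcal B^s\subset\mathcal R^s$, and $H^{s+(d-1)/2}(\Omega)\subset\mathcal R^s$ are continuous.
\end{proposition}
\begin{proof}
Profiles may be multiplied by a fixed smooth cutoff equal to $1$ on $[-1,1]$. The $K$th derivative of $\sigma_K(t+b)$ then has bounded variation, which gives the first embedding. The profile $\cos(|\xi|t+\phi)$ then has Besov norm $\lesssim(1+|\xi|)^s$, which gives the second.

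For the third, by extension and density it suffices to consider $v\in C_c^\infty(\R^d)$. Fourier inversion in polar coordinates gives $v(x)=\int_{S^{d-1}}\psi_\omega(\omega\cdot x)\,d\omega$, where $\hat\psi_\omega(t)=c_d|t|^{d-1}\hat v(t\omega)$. Hence $\int\|\psi_\omega\|_{H^s(\R)}^2d\omega\lesssim\|v\|_{H^{s+(d-1)/2}}^2$. The cutoff maps $H^s(\R)$ boundedly into $B^s_{1,\infty}(\R)$, and the Cauchy--Schwarz inequality in $\omega$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:dyadic}
If $\|\psi\|_{B^s_{1,\infty}}\le1$, then $\psi=\sum_{j\ge0}p_j$ in $H^m(-1,1)$, where $p_j$ is a polynomial of degree at most $2^j$ and, on $(-1,1)$,
\[
\|p_j\|_{W^{k+1,1}}\lesssim2^{j(\beta-d\rho)},\qquad
\|p_j\|_{H^{k+1}}\lesssim2^{j(q-d\rho)},\qquad
\|p_j\|_{H^m}\lesssim2^{-jd\rho}.
\]
\end{lemma}
\begin{proof}
After a cutoff, $\psi$ is supported in $[-\frac32,\frac32]$. Then $f(\phi)=\psi(2\cos\phi)$ is even and bounded in the periodic space $B^s_{1,\infty}$. By Jackson's theorem~\cite{DL}, there are even trigonometric polynomials $f_j$ of degree at most $2^j$ with $\|f-f_j\|_{L^1}\lesssim2^{-js}$. Put $f_{-1}=0$ and define $p_j(2\cos\phi)=f_j(\phi)-f_{j-1}(\phi)$. By the Bernstein and Nikol'skii inequalities, the $l$th derivative of this difference is $O(2^{j(l-s)})$ in $L^1$ and $O(2^{j(l-s+1/2)})$ in $L^2$. These bounds transfer to $p_j$, because $\phi\mapsto2\cos\phi$ is a diffeomorphism from $[\frac\pi3,\frac{2\pi}3]$ onto $[-1,1]$.
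\end{proof}

\section{Randomized greedy algorithms}
\label{sec:greedy}
In this section, we state the randomized OGA of~\cite{XX} for an arbitrary probability distribution $\nu$ on a dictionary $\mathbb D\subset V$, and we prove a convergence theorem for it.

\begin{algorithm}[H]
\caption{OGA with randomized dictionaries}\label{alg}
\begin{algorithmic}
\State Given $\nu$, $n$ and $N$, set $u_0=0$ and $H_0=\{0\}$.
\For{$i=1,\dots,n$}
\State Draw $N$ independent candidates from $\nu$.
\State Let $g_i$ be a candidate that maximizes $|\langle\nabla E(u_{i-1}),g\rangle|$.
\State Let $u_i$ minimize $E$ over $H_i=\operatorname{span}\{g_1,\dots,g_i\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

We need the following consequence of~\cite[Lemma~2.1]{LS} and the entropy bounds of~\cite{SXsharp}. It is stated in this form in~\cite[Section~3]{XX}.

\begin{lemma}\label{lem:entropy}
For all $v_1,\dots,v_l\in\mathbb P_k^d$, we have $\big(\prod_{i=1}^l\dist(v_i,\operatorname{span}\{v_1,\dots,v_{i-1}\})\big)^{1/l}\lesssim l^{-\beta/d}$.
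\end{lemma}

For $\lambda\in V$, the best of $N$ candidates is governed by the quantile
\[
\tau_N(\lambda)=\inf\big\{t\ge0:\ \nu(|\langle\lambda,g\rangle|>t)\le1/N\big\}.
\]
It satisfies $\nu(|\langle\lambda,g\rangle|>\tau_N(\lambda))\le1/N\le\nu(|\langle\lambda,g\rangle|\ge\tau_N(\lambda))$. The next theorem combines the descent estimate of~\cite{XX}, a comparison function as in~\cite{BCDD}, and the level-set view of random candidates from~\cite{CDDN}.

\begin{theorem}\label{thm:abstract}
Suppose that every sequence $g_1,\dots,g_n$ in $\mathbb D$ has at most $n/4$ indices with $\dist(g_i,H_{i-1})>\delta_n$. With probability at least $1-e^{-n/30}$, the following holds for Algorithm~\ref{alg}. Whenever $v\in V$ and $A,\eta\ge0$ satisfy
\begin{equation}\label{sampling}
|\langle\lambda,v\rangle|\le A\,\tau_N(\lambda)+\eta\|\lambda\|\qquad\text{for all }\lambda\in V,
\end{equation}
we have
\[
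\|u-u_n\|\le\sqrt{L/\mu}\,\max\big\{4(\|u-v\|+\eta),\ 8A\delta_nn^{-1/2}\big\}.
\]
\end{theorem}
\begin{proof}
Put $\lambda_i=\nabla E(u_i)$ and $e_i=E(u_i)-E(u)$. Then $\lambda_i\perp H_i$, and $e_i$ is nonincreasing. Call step $i$ successful if $|\langle\lambda_{i-1},g_i\rangle|\ge\tau_N(\lambda_{i-1})$. Given the past, this has probability at least $1-(1-1/N)^N>0.63$. By the Azuma--Hoeffding inequality, at least $n/2$ steps are successful with probability at least $1-e^{-n/30}$. On this event, at least $n/4$ successful steps have $\dist(g_i,H_{i-1})\le\delta_n$.

Let $\epsilon=\|u-v\|+\eta$. If $e_n\le8L\epsilon^2$, the claim follows from~\eqref{energy}. Otherwise, convexity, \eqref{sampling} and~\eqref{energy} give, for all $i\le n$,
\[
e_i\le\langle\lambda_i,u_i-u\rangle=-\langle\lambda_i,u\rangle\le A\tau_N(\lambda_i)+\epsilon\sqrt{2Le_i}\le A\tau_N(\lambda_i)+\tfrac12e_i .
\]
At each of the $n/4$ steps above, minimize the smoothness bound for $E$ along the component of $g_i$ orthogonal to $H_{i-1}$. This gives
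\[
e_i\le e_{i-1}-\frac{\tau_N(\lambda_{i-1})^2}{2L\delta_n^2}\le e_{i-1}-\frac{e_{i-1}^2}{8LA^2\delta_n^2}.
\]
So $1/e_i$ increases by at least $(8LA^2\delta_n^2)^{-1}$ at each such step. Hence $e_n\le32LA^2\delta_n^2/n$, and~\eqref{energy} applies again.
\end{proof}

\section{Discretized dictionaries}
\label{sec:discrete}
In this section, we describe the sampling distributions in current use and introduce the graded dictionary.

\subsection{Diffuse discretization}
Let $e$ be a unit vector and $1\le\alpha\le d$. We call a probability distribution $\nu$ on $Z$ \emph{$\alpha$-diffuse in the direction $e$} if
\begin{equation}\label{diffuse}
\nu\{\theta':|\theta'-\theta|\le h\,|\omega\cdot e|\}\le C_\nu h^\alpha\qquad\text{for all }\theta=(\omega,b)\in Z,\ 0<h\le1 .
\end{equation}
A bounded density is $d$-diffuse in every direction.

In~\cite{XX}, the bias and the hyperspherical angles $\phi_1,\dots,\phi_{d-1}$ are uniform. The surface element is $\prod_{i\le d-2}\sin^{d-1-i}\phi_i\,d\phi$, and $|\omega_d|\le\prod_{i\le d-2}\sin\phi_i$. The density is therefore $O(|\omega_d|^{2-d})$, and this distribution is $d$-diffuse in the direction of the $x_d$-axis.

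\subsection{Graded discretization}
For $j\ge0$, define the grid of directions
\[
\Theta_j=\{z/|z|:\ z\in\mathbb Z^d,\ |z|_\infty=d\,2^{j+1}\},\qquad|\Theta_j|\asymp2^{j(d-1)} .
\]
Rounding the coordinates of $d\,2^{j+1}\omega/|\omega|_\infty$ shows that every $\omega\in S^{d-1}$ is within angle $2^{-j-1}$ of $\Theta_j$. Put
\[
J_n=\lfloor d^{-1}\log_2n\rfloor,\qquad\kappa_{j,n}=(1+j)^{-2}+(1+J_n-j)^{-2},\quad0\le j\le J_n .
\]
Then $\sum_j\kappa_{j,n}\le4$. For fixed $c>0$ and $\gamma\ne0$, comparison with a geometric series gives
\begin{equation}\label{sum}
\sum_{j=0}^{J_n}\kappa_{j,n}^{-c}\,2^{jd\gamma}\lesssim n^{\max(\gamma,0)} .
\end{equation}

Given $N\ge n$, a sample from the \emph{graded distribution} $\nu_{n,N}$ is generated as follows.
\begin{enumerate}
\item Draw a level $j\in\{0,\dots,J_N\}$ with probability proportional to $\kappa_{j,N}$.
\item Draw $\omega\in\Theta_j$ and $b\in[-2,2]$ uniformly and independently.
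\item Return $w_j\,g_{\omega,b}$, where
\[
w_j=\big(\kappa_{j,n}\,2^{(J_n-j)(d-1)}\big)^\beta\ \text{ for }j\le J_n,\qquad w_j=1\ \text{ for }j>J_n .
\]
\end{enumerate}
The factors $w_j$ affect only which candidate is selected. The output of Algorithm~\ref{alg} is still an ordinary network in $\Sigma_n$, and the construction uses no information about $u$.

We call a pair $(j,\omega)$ with $\omega\in\Theta_j$ a \emph{line}, since its neurons form a one-parameter family. The first lemma moves a ridge polynomial onto the lines of one level.

\begin{lemma}\label{lem:norming}
Let $p$ be a polynomial of degree at most $2^j$, and let $\omega\in S^{d-1}$. Then
\[
p(\omega\cdot x)=\sum_{\omega'\in\Theta_j}c_{\omega'}\,p(\omega'\cdot x),\qquad\sum_{\omega'}|c_{\omega'}|\le4 .
\]
The same holds if each $p(\omega'\cdot x)$ is replaced by its average over a cap of directions around $\omega'$ of angular radius at most $2^{-j-2}$.
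\end{lemma}
\begin{proof}
For $\lambda\in V$, the function $Q(\omega)=\langle\lambda,p(\omega\cdot x)\rangle$ is a trigonometric polynomial of degree at most $2^j$ on every great circle. By Bernstein's inequality, $Q$ keeps its sign and satisfies $|Q|\ge\frac14\max|Q|$ within angle $\frac34 2^{-j}$ of a maximizer of $|Q|$. This region contains a point of $\Theta_j$ together with its cap. Since $\lambda$ is arbitrary, both claims follow from the separation theorem for convex sets.
\end{proof}

The second lemma collects the one-dimensional facts needed on each line.

\begin{lemma}\label{lem:line}
Let $\lambda\in V$, $\omega\in S^{d-1}$ and $F(b)=\langle\lambda,g_{\omega,b}\rangle$.
\begin{enumerate}
\item[(i)] $F\in H^q(-2,2)$ and $\|F^{(q)}\|_{L^2}\lesssim\|\lambda\|$.
\item[(ii)] Every polynomial $p$ has a representation $p(\omega\cdot x)=\int_{-2}^2a(b)g_{\omega,b}\,db$, with $a$ independent of $\omega$, $\|a\|_{L^1}\lesssim\|p\|_{W^{k+1,1}(-1,1)}$ and $\|a\|_{L^2}\lesssim\|p\|_{H^{k+1}(-1,1)}$.
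\item[(iii)] If $F$ has $q$ distinct zeros in an interval $I\subset[-2,2]$, then $\sup_I|F|\le|I|^{q-1}\|F^{(q)}\|_{L^1(I)}$.
\item[(iv)] If $|F|\le\tau$ on a subset of $I$ of measure at least $|I|/2$, then $\sup_I|F|\lesssim\tau+|I|^\beta\|F^{(q)}\|_{L^2(I)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The map $b\mapsto g_{\omega,b}$ is continuous into $V$. For $\varphi\in C_c^\infty(-2,2)$, we have $\int\varphi^{(q)}F=\langle\lambda,f(\omega\cdot x)\rangle$, where $f(t)=\int\varphi^{(q)}(b)\sigma_k(t+b)\,db$. Since $f^{(m)}(t)=\pm k!\,\varphi(-t)$ and $f=0$ for $t\le-2$, we get $\|f\|_{H^m(-1,1)}\lesssim\|\varphi\|_{L^2}$.

(ii) Apply Taylor's formula at $-1$, with $a(b)=p^{(k+1)}(-b)/k!$ on $[-1,1]$. The Taylor polynomial equals $\int_1^2a(b)(t+b)^kdb$ for a polynomial $a$ of degree at most $k$ that depends linearly on it. Set $a=0$ on $[-2,-1)$.

(iii) By Rolle's theorem, each of $F,\dots,F^{(q-1)}$ has a zero in $I$. Now integrate $q$ times.

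(iv) On $I$, the function $F$ differs from a Taylor polynomial $P$ of degree $q-1$ by at most $|I|^\beta\|F^{(q)}\|_{L^2(I)}$. By the Remez inequality, $\sup_I|P|\lesssim\sup_G|P|$ for every $G\subset I$ with $|G|\ge|I|/2$.
\end{proof}

\section{Analysis of dictionary sizes}
\label{sec:analysis}
In this section, we prove the main results. We first determine the best accuracy that diffuse sampling permits, and then show that graded sampling reaches the order $q$.

\subsection{Saturation of diffuse dictionaries}

\begin{theorem}\label{thm:lower}
Let $\nu$ be $\alpha$-diffuse in the direction $e$, and let $u\in V$ satisfy $\partial_e^{k+1}u\ne0$ as a distribution. Let $\Lambda$ consist of $M$ independent samples from $\nu$. For every $\delta>0$ there are $c,C>0$, independent of $M$, such that with probability at least $1-CM^{-c}$,
\[
\dist(u,\Sigma_n(\Lambda))\ge n^{-\frac12}M^{-\frac\beta\alpha-\delta}\qquad\text{for all }1\le n\le M .
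\]
\end{theorem}

If $u$ is not a polynomial of degree at most $k$, then $\partial_e^{k+1}u\neq0$ for some $e$. For bounded densities, the theorem therefore covers every such $u$, with $\alpha=d$.

The proof constructs a test function that detects $\partial_e^{k+1}u$ but has almost zero integral over each hyperplane of the network. In this proof, constants may also depend on $u$, $\nu$ and $\delta$. Write $\partial=\partial_e$, and let $(\cdot,\cdot)$ denote the distributional pairing. For test functions $\varphi$, put $X\varphi(\theta)=\int_{\{t_\theta=0\}}\varphi\,dS$. Then
\begin{equation}\label{pairing}
(\partial^{k+1}g_\theta,\varphi)=k!\,(\omega\cdot e)^{k+1}X\varphi(\theta),\qquad
|(\partial^{k+1}f,\varphi)|\lesssim\|f\|\,\|\partial^q\varphi\|_{L^2}\quad(f\in V).
\end{equation}
Neurons with $\omega\cdot e=0$ do not contribute, and $\pm\theta$ define the same hyperplane. We therefore discard the former and orient all other parameters so that $y=\omega\cdot e>0$. We keep the notation $\nu$ and $\Lambda$ for the resulting measure and sample. Define
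\[
D(\theta,\theta')=\frac{|\theta-\theta'|}{\max(y,y')} .
\]
If $D(\theta,\theta')\le\frac12$, then $y'\le2y$. So~\eqref{diffuse} gives
\begin{equation}\label{balls}
\nu\{\theta':D(\theta,\theta')\le h\}\lesssim h^\alpha .
\end{equation}
Let $\varsigma$ be the sine of the angle between $\omega$ and $\omega'$. We have $\min_\pm|\omega\pm\omega'|\le\sqrt2\,\varsigma$ and $|\theta+\theta'|\ge\max(y,y')$. Hence, for $|x|\le1$,
\begin{equation}\label{geometry}
\min\{D(\theta,\theta'),1\}\max(y,y')\le\min_\pm|\theta\pm\theta'|\le3\varsigma+|t_\theta(x)|+|t_{\theta'}(x)| .
\end{equation}

Choose a ball $B$ with $3B\subset\Omega$ and $\Phi\in C_c^\infty(B)$ with $(\partial^{k+1}u,\Phi)=1$. For an integer $p$ to be fixed later, choose $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$ and $\int t^i\chi(t)\,dt=0$ for $0\le i<p$. The moments can be corrected on $(1,2)$. For $0<h\le1$, define the slab function
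\[
\psi_{\theta,h}=\Phi\,\chi\big(t_\theta/(hy)\big).
\]
Since $\partial(t_\theta/(hy))=1/h$, we have $\|\partial^q\psi_{\theta,h}\|_{L^2}\lesssim h^{-\beta}$.

\begin{lemma}\label{lem:slab}
Let $T\ge8$ and $T\max(h,h')\le\min\{D(\theta,\theta'),1\}$. Then
\[
|X\psi_{\theta,h}(\theta')|\lesssim T^{-p},\qquad|(\partial^q\psi_{\theta,h},\partial^q\psi_{\theta',h'})|\lesssim(hh')^{-q}\,T^{-p}.
\]
\end{lemma}
\begin{proof}
Put $H=\max(h,h')\max(y,y')$. Both quantities vanish unless $|t_\theta(x)|,|t_{\theta'}(x)|\le2H$ at some $x\in B$. In that case~\eqref{geometry} gives $\varsigma\ge TH/6$. Consider lines parallel to the projection of $\omega$ onto $\omega'^\perp$. Along them $t_{\theta'}$ is constant, while $t_\theta/(hy)$ has slope at least $T/6$. The function $\chi$ and each of its derivatives is the $p$th derivative of a compactly supported function. Expand $\partial^q$ by the Leibniz rule and integrate by parts $p$ times along these lines.
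\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $M$ is large. Set $\zeta=\min\{1,\delta/(3\beta)\}$ and $\ell=\lceil2/\zeta\rceil$, and define
\[
\epsilon_i=M^{-\frac1\alpha-\zeta-\frac{i\zeta}\ell}\quad(0\le i\le\ell),\qquad
h_i=3\ell\,\epsilon_{i+1}\quad(0\le i<\ell),\qquad
T=\frac{\epsilon_i}{h_i}=\frac{M^{\zeta/\ell}}{3\ell}.
\]
Then $\epsilon_0^\alpha\le M^{-1-\zeta}$ and $h_i\ge\epsilon_\ell=M^{-1/\alpha-2\zeta}\ge M^{-3}$. Fix $p$, independently of $M$, so that $T^{-p}\lesssim M^{-6k-12}$.

\emph{Step 1: the event.} Put $U_i(\theta)=(\partial^{k+1}u,\psi_{\theta,h_i})$ and $W_i=\int U_i^2\,d\nu$. These do not depend on $\Lambda$. Let $\mathcal N$ be the set of $\theta$ such that $D(\theta,\theta')\le\epsilon_0$ for some $\theta'\in\Lambda$. With probability $1-O(M^{-\zeta})$, the following hold:
\begin{enumerate}
\item[(a)] any two samples satisfy $D>M^{-3}$;
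\item[(b)] the graph on $\Lambda$ that joins pairs with $D\le\epsilon_0$ has components of size at most $\ell$;
\item[(c)] $\int_{\mathcal N}U_i^2\,d\nu\le\frac12W_i$ and $\sum_{\theta\in\Lambda}U_i(\theta)^2\le M^{1+\zeta}W_i$ for all $i<\ell$.
\end{enumerate}
Indeed, by~\eqref{balls}, (a) fails with probability $O(M^{2-3\alpha})$. The expected number of trees with $\ell+1$ vertices in the graph is $O(M^{\ell+1}\epsilon_0^{\alpha\ell})=O(M^{-1})$, which gives (b). A fixed $\theta$ lies in $\mathcal N$ with probability $O(M^{-\zeta})$, so (c) follows from Markov's inequality.

Work on this event. Let $v$ be a network on at most $n$ of the sampled neurons, with $\|u-v\|\le1$. By~\eqref{pairing},
\[
(\partial^{k+1}v,\varphi)=\sum_{\theta\in\Gamma}c_\theta X\varphi(\theta),\qquad\varphi\in C_c^\infty(B),
\]
where $\Gamma\subset\Lambda$ has at most $n$ elements, and the hyperplane of each meets $B$.

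\emph{Step 2: a polynomial bound on the coefficients.} Fix $\theta\in\Gamma$ and put $\tau=M^{-5}$. The hyperplane of $\theta$ contains a disc of fixed radius inside $2B$. Let $\theta'\in\Gamma$ be another parameter. By (a) and~\eqref{geometry}, the part of the disc where $|t_{\theta'}|\le\tau y'$ is either empty or contained in a strip of width $12\tau M^3$. Together these strips have area $O(M^{-1})$.

For $x$ in the rest of the disc, the function $z\mapsto v(x+ze)$ on $(-\tau,\tau)$ equals $c_\theta\sigma_k(z)/(k!\,y)$ plus a polynomial of degree at most $k$. Its squared $L^2$ norm is thus $\gtrsim c_\theta^2y^{-2}\tau^{2k+1}$. The map $(x,z)\mapsto x+ze$ has Jacobian $y\le1$, so $\|v\|_{L^2}^2\gtrsim c_\theta^2\tau^{2k+1}$. Hence
\begin{equation}\label{coeff}
|c_\theta|\lesssim M^{5k+5}.
\end{equation}

\emph{Step 3: the slab coefficients of $u$ are small.} If $\theta\notin\mathcal N$, Lemma~\ref{lem:slab} and~\eqref{coeff} give $|(\partial^{k+1}v,\psi_{\theta,h_i})|\lesssim M^{-2}$. Therefore
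\[
|U_i(\theta)|\le|(\partial^m(u-v),\partial^q\psi_{\theta,h_i})|+O(M^{-2}).
\]
By~\eqref{balls} and Lemma~\ref{lem:slab},
\[
\sup_\theta\int|(\partial^q\psi_{\theta,h_i},\partial^q\psi_{\theta',h_i})|\,d\nu(\theta')\lesssim\epsilon_\ell^{-2\beta}\epsilon_0^\alpha+M^{-6}\lesssim\epsilon_\ell^{-2\beta}M^{-1-\zeta}.
\]
By Schur's test, this bounds the squared norm of the map $f\mapsto(f,\partial^q\psi_{\theta,h_i})$ from $L^2(\Omega)$ to $L^2(\nu)$. Both parts of (c) now give
\begin{equation}\label{ghost}
\sum_{\theta\in\Lambda}U_i(\theta)^2\le2M^{1+\zeta}\int_{\mathcal N^c}U_i^2\,d\nu\lesssim\epsilon_\ell^{-2\beta}\|u-v\|^2+M^{-2}.
\end{equation}

\emph{Step 4: clusters.} For $\theta\in\Gamma$, let $G_i(\theta)$ be its component in the graph on $\Gamma$ that joins pairs with $D\le\epsilon_i$. These sets decrease with $i$. By (b), there is a first $i<\ell$ with $G_i(\theta)=G_{i+1}(\theta)$. Call this set a cluster of index $i$. All its members have the same components $G_0,\dots,G_{i+1}$, so the clusters partition $\Gamma$.

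In each cluster $G$, of index $i=i(G)$, choose a point $\theta_G$ with $y_G=\omega_G\cdot e$, and put $\psi_G=\psi_{\theta_G,h_i}$. Each $\theta\in G$ is joined to $\theta_G$ by fewer than $\ell$ edges with $D\le\epsilon_{i+1}$. For large $M$, this gives $|\theta-\theta_G|\le2\ell\epsilon_{i+1}y_G$. Thus $|t_{\theta_G}|\le h_iy_G$ on $B\cap\{t_\theta=0\}$, and
\[
X\psi_G(\theta)=X\Phi(\theta)\qquad\text{for all }\theta\in G .
\]
Every $\theta\in\Gamma\setminus G$ satisfies $D(\theta,\theta_G)>\epsilon_i=Th_i$. Lemma~\ref{lem:slab} therefore applies to such pairs, and to any two distinct clusters.

\emph{Step 5: the test function.} Put $\Psi=\Phi-\sum_G\psi_G$. By Step~4, $|X\Psi|\lesssim nT^{-p}$ on $\Gamma$. So~\eqref{coeff} gives $|(\partial^{k+1}v,\Psi)|\lesssim M^{-1}$. Lemma~\ref{lem:slab} also gives
\[
\|\partial^q\Psi\|_{L^2}^2\lesssim1+n\epsilon_\ell^{-2\beta}+n^2\epsilon_\ell^{-2q}T^{-p}\lesssim n\epsilon_\ell^{-2\beta}.
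\]
Using~\eqref{pairing}, \eqref{ghost} and the Cauchy--Schwarz inequality over the at most $n$ clusters, we obtain
\[
1=(\partial^{k+1}(u-v),\Psi)+(\partial^{k+1}v,\Psi)+\sum_GU_{i(G)}(\theta_G)\lesssim\sqrt n\,\epsilon_\ell^{-\beta}\|u-v\|+M^{-1/2}.
\]
Hence $\|u-v\|\gtrsim n^{-1/2}M^{-\beta/\alpha-2\beta\zeta}$. Since $2\beta\zeta<\delta$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:saturation}
Run Algorithm~\ref{alg} with a distribution that is $d$-diffuse in a direction $e$ with $\partial_e^{k+1}u\ne0$. If $N$ is fixed, then almost surely
\[
\limsup_{n\to\infty}\frac{\log(1/\|u-u_n\|)}{\log n}\le\frac12+\frac\beta d .
\]
If $N\le n^\vartheta$ with $\vartheta<d-1$, then $n^q\|u-u_n\|\to\infty$ in probability.
\end{corollary}
\begin{proof}
We have $u_n\in\Sigma_n(\Lambda)$, where $\Lambda$ is the set of the first $nN$ candidates. For the first claim, apply Theorem~\ref{thm:lower} with $M=2^lN$ and $2^{l-1}<n\le2^l$, and use the Borel--Cantelli lemma. For the second, note that $\frac12+\beta(1+\vartheta)/d<q$.
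\end{proof}

The exponent in Theorem~\ref{thm:lower} is sharp for $\alpha=d$, over the range of $n$ in which it improves on Proposition~\ref{prop:limit}. The proof uses stratified sampling as in~\cite{Mak,SXsharp}.

\begin{proposition}\label{prop:sharp}
Let $\nu$ be uniform on $Z$, $u\in C^\infty(\overline\Omega)$, $\delta>0$ and $M^{1/d+\delta}\le n\le M$. With probability at least $1-CM^{-c}$, we have $\dist(u,\Sigma_n(\Lambda))\le n^{-1/2}M^{-\beta/d+\delta}$.
\end{proposition}
\begin{proof}
Take $\zeta>0$ small in terms of $\delta,d,k$. Put $j=\lfloor\zeta\log_2M\rfloor$, $h=M^{-1/d+\zeta}$ and $\epsilon^{d-1}=nM^{-1-d\zeta}$. Then $h/\epsilon\to0$ and $2^j\epsilon\to0$ as $M\to\infty$. Using the faces of a cube as charts for the sphere, partition $Z$ into cubical cells of side $\asymp h$. Let $Y$ be the union of the cells containing a direction within angle $\epsilon$ of $\Theta_j$. Then $\nu(Y)\lesssim nM^{-1-\zeta}$, so $|\Lambda\cap Y|\le n$ with probability $1-O(M^{-\zeta})$.

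By Proposition~\ref{prop:embed}, $u\in\mathcal R^s$ for all $s$. Take $s>k+2$ so large that $2^{-jd\rho}\lesssim M^{-q}$. In Lemma~\ref{lem:dyadic}, the sum $p_0+\dots+p_j$ is then bounded in $H^{k+1}$. Apply to it the cap version of Lemma~\ref{lem:norming} and Lemma~\ref{lem:line}(ii), and take convex combinations. It follows that $u$ is within $O(M^{-q})$ of a function
\[
f=\int_Ya(\theta)g_\theta\,d\nu(\theta),\qquad\|a\|_{L^2(\nu)}^2\lesssim\epsilon^{1-d}.
\]

The map $\theta\mapsto g_\theta\in V$ has $k-m$ derivatives, and the last is H\"older continuous with exponent $\frac12$. On each cell it is thus within $O(h^\beta)$ of a polynomial of degree $k-m$. Divide each cell into a fixed number of subcubes, so small that any choice of one point from each is a norming set for these polynomials. Split $\Lambda$ into two halves. Since $Mh^d=M^{d\zeta}$, with probability $1-O(M^{-1})$ the first half meets every subcube and the second half meets every cell. Let $P$ be the orthogonal projection onto the span of the neurons from the first half that lie in $Y$. Testing against vectors orthogonal to this span gives $\|(I-P)g_\theta\|\lesssim h^\beta$ on $Y$.

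Condition on the first half and on the cells to which the points of the second half belong. The first of these points $\theta_Q$ in the cells $Q\subset Y$ are independent and uniform in their cells. The sum $\sum_Q\nu(Q)a(\theta_Q)(I-P)g_{\theta_Q}$ has mean $(I-P)f$ and variance
\[
O\big(h^{d+2\beta}\epsilon^{1-d}\big)=O\big(n^{-1}M^{-2\beta/d+2(d+\beta)\zeta}\big).
\]
Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Convergence with graded dictionaries}

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg} with $N\ge n$ and the graded distribution $\nu_{n,N}$. With probability at least $1-e^{-n/30}$, the following holds for all $s>k+1$ with $\rho\notin\{\beta,q\}$ and all $v\in\mathcal R^s$:
\[
\|u-u_n\|\lesssim\sqrt{\frac L\mu}\,\Big(\|u-v\|+\big(n^{-\frac12-\min(\rho,\beta)}+N^{-\min(\rho,q)}\big)\|v\|_{\mathcal R^s}\Big).
\]
\end{theorem}
\begin{proof}
For bounded $n$, the claim follows from $\|u-u_n\|\le\sqrt{L/\mu}\,\|u\|$. So let $n$ be large. We verify the two hypotheses of Theorem~\ref{thm:abstract}. The factors $w_j$ will leave $\delta_n$ at its usual size while reducing $A$.

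\emph{Step 1: one may take $\delta_n\asymp n^{-\beta/d}$.} On each line of level $j\le J_n$, divide $[-2,2]$ into
\[
B_j=\big\lceil c_0\,\kappa_{j,n}\,2^{J_nd-j(d-1)}\big\rceil
\]
equal intervals. The total number of intervals is $O(c_0n+n^{1-1/d})$. This is at most $n/(8q)$ for a small constant $c_0$ and large $n$.

Consider any sequence of $n$ dictionary elements. Suppose that the bias of $g_i$ falls in an interval that already contains $q$ distinct biases from the same line. Apply Lemma~\ref{lem:line}(i) and (iii) to unit vectors $\lambda\perp H_{i-1}$. This gives
\[
\dist(g_i,H_{i-1})\lesssim w_jB_j^{-\beta}\le c_0^{-\beta}2^{-J_n\beta}\lesssim n^{-\beta/d}.
\]
A repeated neuron has distance zero. So at most $n/8$ indices of level $j\le J_n$ violate this bound.

The elements of level $j>J_n$ belong to $\mathbb P_k^d$. Suppose that $l$ of them have $\dist(g_i,H_{i-1})>\delta_n$. Lemma~\ref{lem:entropy}, applied to this subsequence, gives $\delta_n\lesssim l^{-\beta/d}$. Hence $l\le n/8$ if $\delta_n$ is a large enough multiple of $n^{-\beta/d}$.

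\emph{Step 2: a sampling inequality on each line.} Fix $\lambda\in V$ and write $\tau=\tau_N(\lambda)$. For $j\le J_N$, put
\begin{equation}\label{hj}
h_j=\frac{32\,|\Theta_j|}{\kappa_{j,N}N}.
\end{equation}
Then $\max_jh_j\lesssim N^{-1/d}$, so $h_j\le4$. A line $(j,\omega)$ has probability at least $\kappa_{j,N}/(4|\Theta_j|)$. On it, the set of biases with $w_j|F(b)|>\tau$ therefore has length at most $h_j/2$.

Partition $[-2,2]$ into intervals $I$ with lengths in $[h_j,2h_j]$. For a polynomial $p$, Lemma~\ref{lem:line}(ii) and (iv) give
\begin{align}
|\langle\lambda,p(\omega\cdot x)\rangle|&\lesssim\sum_I\|a\|_{L^1(I)}\Big(\frac\tau{w_j}+h_j^\beta\|F^{(q)}\|_{L^2(I)}\Big)\notag\\
&\lesssim\frac\tau{w_j}\|p\|_{W^{k+1,1}}+h_j^q\,\|p\|_{H^{k+1}}\|\lambda\| .\label{oneline}
\end{align}
The second line uses $\|a\|_{L^1(I)}\le|I|^{1/2}\|a\|_{L^2(I)}$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:line}(i). If $\deg p\le2^j$, Lemma~\ref{lem:norming} extends~\eqref{oneline} to every $\omega\in S^{d-1}$.

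\emph{Step 3: summation over levels.} Let $\|\psi\|_{B^s_{1,\infty}}\le1$, and expand $\psi=\sum p_j$ by Lemma~\ref{lem:dyadic}. Apply~\eqref{oneline} to $p_j$ for $j\le J_N$, and use $|\langle\lambda,p_j(\omega\cdot x)\rangle|\lesssim\|p_j\|_{H^m}\|\lambda\|$ for $j>J_N$. By~\eqref{sum}, the total coefficient of $\|\lambda\|$ is at most a constant times
\begin{equation}\label{eta}
\sum_{j\le J_N}h_j^q\|p_j\|_{H^{k+1}}+\sum_{j>J_N}\|p_j\|_{H^m}
\lesssim N^{-q}\sum_{j\le J_N}\kappa_{j,N}^{-q}2^{jd(q-\rho)}+N^{-\rho}\lesssim N^{-\min(\rho,q)}.
\end{equation}
The condition $s>k+1$ means $d\rho>\beta$. So the total coefficient of $\tau$ is at most a constant times
\[
\sum_j\frac{2^{j(\beta-d\rho)}}{w_j}\lesssim2^{-J_n(d-1)\beta}\sum_{j\le J_n}\kappa_{j,n}^{-\beta}2^{jd(\beta-\rho)}+2^{J_n(\beta-d\rho)}\lesssim n^{\frac\beta d-\min(\rho,\beta)}.
\]
These bounds pass to the closed convex hull of the functions $\psi(\omega\cdot x)$. Thus~\eqref{sampling} holds with
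\[
A\lesssim n^{\frac\beta d-\min(\rho,\beta)}\|v\|_{\mathcal R^s},\qquad\eta\lesssim N^{-\min(\rho,q)}\|v\|_{\mathcal R^s}.
\]
Theorem~\ref{thm:abstract} gives the result.
\end{proof}

\begin{corollary}\label{cor:rates}
On the event of Theorem~\ref{thm:upper}, the following hold, with constants that also depend on $L/\mu$.
\begin{enumerate}
\item[(i)] If $u\in C^\infty(\overline\Omega)$ and $N\ge n$, then $\|u-u_n\|\le C(u)\,n^{-q}$. If $u$ is not a polynomial of degree at most $k$, then also $\|u-u_n\|\le C'(u)\dist(u,\Sigma_n)$.
\item[(ii)] If $u\in H^r(\Omega)$ with $r>m$ and $r\ne m+dq$, and $N\ge n^\vartheta$ for a fixed $\vartheta>1+\frac1{2\beta}$, then
\[
\|u-u_n\|\lesssim n^{-\min\{(r-m)/d,\;q\}}\|u\|_{H^r}.
\]
\item[(iii)] Let $u\in\mathcal B^s$, or let $u\in\mathcal K_1(\mathbb P_K^d)$ and $s=K+1$. If $s>k+1$, $\rho<\beta$ and $N\ge n^{1+1/(2\rho)}$, then $\|u-u_n\|=O\big(n^{-\frac12-\frac{2(s-m)-1}{2d}}\big)$.
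\end{enumerate}
\end{corollary}
\begin{proof}
For (i) and (iii), take $v=u$ and use Proposition~\ref{prop:embed}. In (i), choose $\rho>q$ and compare with Proposition~\ref{prop:limit}.

For (ii), note that $H^{r'}(\Omega)\subset\mathcal R^s$ with $r'=m+d(\rho+\frac12)$. If $r>m+dq$, choose $\rho\in(\beta,q)$ with $r'\le r$, and take $v=u$. If $r<m+dq$, choose $\rho\in(\beta/d,\beta)$ so close to $\beta$ that $r'\ge r$ and $\vartheta\rho\ge\rho+\frac12$. Extend $u$ to $\R^d$, and let $v$ be its Fourier truncation to $|\xi|\le n^{1/d}$. Then $\|u-v\|\lesssim n^{-(r-m)/d}\|u\|_{H^r}$ and $\|v\|_{H^{r'}}\lesssim n^{(r'-r)/d}\|u\|_{H^r}$, and Theorem~\ref{thm:upper} gives the claim.
\end{proof}

\begin{remark}
For $k<K<k+(d-1)\beta$, part (iii) says that greedy training with $\mathrm{ReLU}^k$ neurons attains on $\mathcal K_1(\mathbb P_K^d)$ the same order as $\mathrm{ReLU}^K$ networks. For $m=0$, this is the entropy rate of the class, and it improves on the Kolmogorov widths by the factor $n^{-1/2}$~\cite{SXsharp}. No fixed choice of $n$ neurons can therefore attain it.
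\end{remark}

\subsection{A single candidate per step}
For sufficiently smooth solutions, graded sampling reaches the order $q$ even without selection. The next theorem covers Algorithm~\ref{alg} with $N=1$, which is a random feature method. It also covers any variant in which every other step uses one candidate.

\begin{theorem}\label{thm:single}
Let $H$ be the span of $\lceil n/2\rceil$ independent samples from $\nu_{n,n}$, and let $u_n$ minimize $E$ over a finite-dimensional space containing $H$. If $u\in\mathcal R^s$ with $0<\rho\ne q$, then
\[
\big(\mathbb E\|u-u_n\|^2\big)^{1/2}\lesssim\sqrt{L/\mu}\;n^{-\min(\rho,q)}\|u\|_{\mathcal R^s}.
\]
\end{theorem}
\begin{proof}
By~\eqref{energy}, $\|u-u_n\|\le\sqrt{L/\mu}\,\dist(u,H)$. The quantity $|f|_*=(\mathbb E\dist(f,H)^2)^{1/2}$ is a seminorm bounded by $\|f\|$. Define $h_j$ by~\eqref{hj} with $N=n$. In view of Lemmas~\ref{lem:dyadic} and~\ref{lem:norming} and the sum~\eqref{eta}, it suffices to prove
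\begin{equation}\label{randomline}
|p(\omega\cdot x)|_*\lesssim h_j^q\|p\|_{H^{k+1}}\qquad(j\le J_n,\ \omega\in\Theta_j).
\end{equation}

Let $b\in[-2,2]$ and $0<t\le4$. The number of sampled biases on the line $(j,\omega)$ within distance $t$ of $b$ is binomial with mean at least $t/h_j$. It is less than $q$ with probability at most $e^{q-t/(2h_j)}$. In particular, the line carries fewer than $q$ samples with probability $O(h_j^{2q})$. On that event we use $\dist(p(\omega\cdot x),H)\lesssim\|p\|_{H^m}$.

Otherwise, let $z(b)$ be the distance from $b$ to the $q$th nearest sampled bias on the line. The tail bound gives $\mathbb E\,z(b)^{2q}\lesssim h_j^{2q}$, where the expectation is restricted to this event. For $\lambda\perp H$, Lemma~\ref{lem:line}(iii) gives $|F(b)|\lesssim z(b)^q\,\mathcal MF^{(q)}(b)$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Since $\mathcal M$ is bounded on $L^2$, parts (i) and (ii) of that lemma yield $\dist(p(\omega\cdot x),H)\lesssim\|az^q\|_{L^2}$. Squaring and taking expectations proves~\eqref{randomline}.
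\end{proof}

Table~\ref{tab} lists the proven orders for some of the test problems in~\cite{XX}.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
Problem & $d$ & $k$ & Norm & Sampling of~\cite{XX}, fixed $N$ & Graded sampling, $N=n$\\
\hline
$L^2$ fitting & 2 & 1 & $L^2$ & at most $1.25$ & $2$\\
$L^2$ fitting & 10 & 4 & $L^2$ & at most $0.95$ & $5$\\
Neumann & 3 & 3 & $H^1$ & at most $4/3$ & $3$\\
Neumann & 4 & 4 & $H^1$ & at most $1.375$ & $4$\\
Neumann & 10 & 4 & $H^1$ & at most $0.85$ & $4$\\
\hline
\end{tabular}
\caption{Asymptotic orders from Corollaries~\ref{cor:saturation} and~\ref{cor:rates}(i). These are theoretical values, not measurements.}
\label{tab}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
For smooth solutions, the dimension in the order~\eqref{oldrate} of the randomized OGA is a consequence of how the dictionary is sampled. Diffuse sampling of fixed size cannot exceed that order under any selection rule. With a graded dictionary of size $N=n$, the same algorithm attains the order $k+1-m$, which no shallow $\mathrm{ReLU}^k$ network can improve on for a smooth nonpolynomial solution.

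The results are asymptotic. The grids $\Theta_j$ grow at least exponentially with $d$, so in high dimensions the order $k+1-m$ may appear only at large widths, and we have not tested the method numerically. It remains open whether Algorithm~\ref{alg} attains this order with a graded dictionary of fixed size $N>1$ and no single-candidate steps. The effect of numerical quadrature on the graded method also remains to be analyzed.

\end{document}
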